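# A Multiscale Classification Loss for Learning Energies at the Cost of the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based diffusion models are increasingly trained with classification losses, which avoid the partition function. We determine what avoiding it costs, up to logarithmic factors. We study exact empirical risk minimization over a finite class $\Theta$ that contains an accurate model of the noised marginals. Accuracy is the truncated mean squared error of the normalized log-density on noised data.

For data of intrinsic dimension $k$, classifying noising steps against denoising steps at all dyadic time gaps reaches error $\varepsilon$ from $\tilde O(k\log|\Theta|/\varepsilon)$ examples, each using at most two network inputs. The bound holds simultaneously on a grid of noise levels. It needs no isoperimetry and does not involve the ambient dimension. A variant that classifies whole trajectories learns the lowest noise level with the same total number of inputs and only $\tilde O(\log|\Theta|/\varepsilon)$ data samples, the rate of maximum likelihood. Conversely, any algorithm that selects a model from samples, energy values and gradients needs $\tilde\Omega(k\log|\Theta|/\varepsilon)$ of them in the worst case.

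## 1 Introduction

Many uses of a generative model require its density as well as its samples. Reweighting towards a Boltzmann distribution, composing models and estimating free energies all call for log-density values. Energy-based diffusion models supply these values in one network call at each noise level.

Training them is the difficult part. Maximum likelihood requires the partition function. Score matching does not, but it barely detects the relative weights of separated modes (Wenliang & Kanagawa, 2021), and its efficiency is tied to the isoperimetry of the data (Koehler et al., 2023). OuYang et al. (2026) address this *mode blindness* with DiffCLF, which adds the classification of noise levels to denoising score matching (DSM). Yu et al. (2026) extend the idea to joint perturbations of space and time.

Both papers give asymptotic guarantees. Neither bounds the number of examples needed for a general multimodal distribution, or says what the best method could achieve. This leaves a basic question: *compared with maximum likelihood, what must be paid to learn energies without partition functions?* In the setting of Section 2, the answer is one factor of the intrinsic dimension, and it can be paid in network evaluations instead of data.

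**Our contributions.** The rates below assume a finite class with negligible approximation error, exact minimization and a large terminal noise. They concern the error on noised data.

- We introduce a multiscale classification loss. For any Markov noising process, we bound the energy error by its excess risk and the discretization errors of the associated samplers (Proposition 3.1).
- For Gaussian noising, we prove the rate $\tilde O(k\log|\Theta|/n)$ without simulating any trajectory (Theorem 3.2).
- With trajectories of $\tilde O(k)$ steps, we prove the rate $\tilde O(\log|\Theta|/n)$ at the lowest noise level (Theorem 3.3).
- We prove that the total cost of both procedures is minimax optimal, up to logarithms, among algorithms with first-order access to the class (Theorem 3.4).

## 2 Preliminary

### 2.1 General framework

Let $X$ be a random vector in $\mathbb R^d$ and $W$ an independent Brownian motion. Set
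$$Y_t=X+W_t,\qquad t\in[t_0,T],\qquad L=\log(T/t_0)\ge1 .$$
Other linear schedules reduce to this one by rescaling space and time. Write $p_t$ for the density of $Y_t$, $\ell_t=\log p_t$, and $m_t(y)=\mathbb E[X\mid Y_t=y]=y+t\nabla\ell_t(y)$.

A model $\theta\in\Theta$ specifies functions $\ell_t^\theta=-U_t^\theta+F_t^\theta$, differentiable off a null set. We assume neither boundedness nor normalization. Put
$$p^\theta_t=e^{\ell_t^\theta},\qquad m_t^\theta(y)=y+t\nabla\ell^\theta_t(y),\qquad f_t^\theta=\ell^\theta_t-\ell_t,\qquad H=\log(2|\Theta|).$$
For a network stored in finite precision, $H$ is at most proportional to its number of bits.

With $\psi(u)=\min(u^2,1)$, the error is
$$\operatorname{err}_t(\theta)=\mathbb E\,\psi\big(f^\theta_t(Y_t)\big).$$
No constant is subtracted, so the normalization must be learned too. The approximation error of the class and the terminal error are
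$$\alpha=\min_\theta\sup_{t\in[t_0,T]}\Big\{\int\big(\sqrt{p^\theta_t}-\sqrt{p_t}\big)^2+t\,\mathbb E|\nabla f_t^\theta(Y_t)|^2\Big\},\qquad \beta=\frac{\mathbb E|X|^2}{T}.$$

An *evaluation* is an input $(t,y)$ at which the learner may read $\ell^\theta_t(y)$ and $\nabla\ell^\theta_t(y)$ for every $\theta$. For an empirical loss, this counts the network inputs needed to compute the loss once. The letters $c,C$ denote absolute constants.

**Assumption 2.1 (Intrinsic dimension).** For a known $k\ge1$ and all $t\in[t_0,T]$,
$$\mathbb E\exp\big(|X-m_t(Y_t)|^2/(kt)\big)\le2 .$$

**Lemma 2.2.** *If $X$ lies within distance $\sqrt{t_0}$ of a union of $M$ affine subspaces of dimension at most $r$, then Assumption 2.1 holds with $k=C(1+r+\log M)$.*

**Example 1: Arbitrary data.** With $M=1$ and $r=d$, every distribution satisfies the assumption with $k=O(d)$.

**Example 2: Low-dimensional data.** With $r=0$, the assumption holds with $k$ of the order of one plus the log covering number of the support at scale $\sqrt{t_0}$.

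### 2.2 What does the error control?

Let $G=\{|f_t^\theta|\le1\}$. Then $p_t(G^c)\le\operatorname{err}_t(\theta)$. Since $|e^u-1|\le2|u|$ on $[-1,1]$,
$$\int\big|p_t^\theta\mathbf 1_G-p_t\big|\le3\sqrt{\operatorname{err}_t(\theta)} .$$
After a set of small data probability is discarded, the model therefore gives every region, and so every mode, nearly its correct mass. The error does not control the model on the discarded set.

### 2.3 On the limitation of noise-level classification

Let $d\ge3$ and $t_0=1$, and let $X$ be uniform on two points $x_\pm$ at distance $10\sqrt d$. Here $k=O(1)$. Take a smooth $\chi$ with $\chi=1$ on $[0,2]$, $\chi=0$ on $[3,\infty)$ and $|\chi'|\le2$. Consider
$$\ell^\theta_t=\ell_t+g,\qquad g(y)=\chi\big(|y-x_+|/\sqrt d\big).$$

Because $g$ does not depend on time, this model has zero excess risk for DiffCLF, with any number of classes, and for time score matching. For a standard Gaussian $Z$, Anderson's and Markov's inequalities bound its DSM excess risk at every $t$:
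$$t\,\mathbb E|\nabla g(Y_t)|^2\le\frac{4t}{d}\,\mathbb P(t|Z|^2\le9d)\le36\,\mathbb E|Z|^{-2}=\frac{36}{d-2}.$$
Yet $g(Y_1)=\mathbf 1\{X=x_+\}$ with high probability, so the two modes are misweighted by a factor $e$. A bound on the error by a multiple of these excess risks must therefore have a constant of order at least $d$, even when $k=O(1)$.

## 3 Learning energies via multiscale classification

Let $K=2^J$ and $t_i=t_0e^{iL/K}$ for $0\le i\le K$. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $[t_0,T]$ into $2^j$ intervals of logarithmic length $h_j=L2^{-j}$. We call the elements of $\mathcal D_J$ *leaves*.

For $I=[s,t]$, let $F_I(y'\mid y)$ be the noising kernel from $s$ to $t$, and let $B_I(y\mid y')$ be any fixed backward kernel. Task $I$ is to distinguish
$$P_I(y,y')=p_s(y)F_I(y'\mid y)\qquad\text{from}\qquad Q_I(y,y')=p_t(y')B_I(y\mid y').$$
Either can be sampled from one data point. The Bayes logit is $\omega_I=\log(P_I/Q_I)$, and the model's logit is
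$$\omega_I^\theta=\ell^\theta_s(y)-\ell^\theta_t(y')+\log\frac{F_I(y'\mid y)}{B_I(y\mid y')}=\omega_I+\Delta_I,\qquad\Delta_I=f^\theta_s(y)-f_t^\theta(y').$$

An anchor task $\star$ distinguishes $P_\star=p_T$ from $Q_\star=\mathcal N(0,T\mathrm I)$. Its logit is $\omega^\theta_\star=\ell_T^\theta-\log Q_\star$, so $\Delta_\star=f^\theta_T$.

Every scale receives the same total weight: $w_\star=1/(J+2)$, and $w_I=2^{-j}/(J+2)$ for $I\in\mathcal D_j$. With $\sigma$ the sigmoid, the *multiscale classification loss* is
$$\mathcal L(\theta)=\sum_Iw_I\Big\{\tfrac12\mathbb E_{P_I}\big(1-\sigma(\omega_I^\theta)\big)^2+\tfrac12\mathbb E_{Q_I}\,\sigma(\omega_I^\theta)^2\Big\}.\tag{1}$$
The true log-densities minimize it for every choice of the $B_I$. Let $\mathcal E(\theta)$ be the excess over that minimum.

Along one noising trajectory, call a task *bad* if $|\omega_I|>1$, and *good* otherwise. Let $N_j$ be the number of bad intervals in $\mathcal D_j$, and define
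$$R=\sum_j2^jN_j,\qquad\mathcal K_j=\sum_{I\in\mathcal D_j}\mathrm{KL}(P_I\|Q_I).$$
By the chain rule, $\mathcal K_j$ is the path-space KL error of the $2^j$-step sampler with kernels $B_I$, started from $p_T$.

**Proposition 3.1.** *For any Markov noising process with densities, any backward kernels, any $\theta$ and any $\rho\ge0$:*

*(i)* $\displaystyle\mathbb E\max_{0\le i\le K}\psi\big(f^\theta_{t_i}(Y_{t_i})\big)\le C(J+2)(K+\rho)\,\mathcal E(\theta)+\mathbb P\big(R>\rho,\text{ or }\star\text{ or a leaf is bad}\big).$

*(ii)* $\displaystyle\mathbb E\min\big(1,|f^\theta_{t_0}(Y_{t_0})|\big)\le C\sqrt{(J+2)\Big(1+\sum_j2^j\mathcal K_j\Big)\mathcal E(\theta)}+3\mathcal K_J+3\,\mathrm{KL}(P_\star\|Q_\star).$

The proof links each noise level to the anchor by a chain of good intervals, chosen separately for each trajectory. It uses short intervals only where long ones are bad, and $R$ is the cost of this refinement. A sampler error $\mathcal K_j\approx k/2^j$ contributes only $k$ per scale. The same argument with leaves alone would give $K^2$.

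For Gaussian noising, we use the DDPM kernel (Ho et al., 2020) of a frozen pilot denoiser $\hat m$:
$$B_I(\cdot\mid y')=\mathcal N\Big(\tfrac st\,y'+\big(1-\tfrac st\big)\hat m_t(y'),\ \tau_I^2\,\mathrm I\Big),\qquad\tau_I^2=\frac{s(t-s)}t .\tag{2}$$

**Procedure 1 (single steps).**

1. For each of $n$ data points, draw a task from $w$, let $t$ be its right endpoint ($T$ for $\star$), and draw $Y_t$. Minimize $\sum|X-m^\theta_t(Y_t)|^2/t$ over $\Theta$ to obtain $\hat m$.
2. For each of $n$ fresh data points, draw a task from $w$, a fair label, and an example from $P_I$ or $Q_I$ accordingly. Return the minimizer $\hat\theta$ of the empirical version of (1).

From now on, $\Lambda=L+C_0\log(2nk)$, where $C_0$ is a sufficiently large absolute constant. Expectations include the training data.

**Theorem 3.2 (Simulation-free rate).** *Under Assumption 2.1, Procedure 1 with $K\in[k\Lambda^4,2k\Lambda^4)$ satisfies*
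$$\mathbb E\max_{0\le i\le K}\psi\big(f^{\hat\theta}_{t_i}(Y_{t_i})\big)\le Ck\Lambda^7\Big(\frac Hn+\alpha\Big)+C\beta .$$

The factor $k$ can be moved from the data to the evaluations.

**Procedure 2 (trajectories).**

1. Noise $n$ data points along the whole grid. Choose $\hat m$ among the $m^\theta$ to maximize the likelihood of all leaf transitions under (2).
2. Draw $n$ fair labels. For label 1, noise a fresh data point along the grid. For label 0, run the leaf kernels backward from $Q_\star$. Return the $\hat\theta$ that minimizes the squared classification loss with logit
$$\ell^\theta_{t_0}(y_{t_0})-\log Q_\star(y_T)+\sum_{I\in\mathcal D_J}\log(F_I/B_I).$$

**Theorem 3.3 (Maximum-likelihood rate).** *Under Assumption 2.1, Procedure 2 with $K\in[k\Lambda^7,2k\Lambda^7)$ satisfies*
$$\mathbb E\operatorname{err}_{t_0}(\hat\theta)\le C\Lambda^4\Big(\frac Hn+\alpha\Big)+C\beta .$$

For comparison, $H/n$ is the classical squared Hellinger rate of maximum likelihood over a finite, well-specified class of normalized densities.

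No algorithm can remove the factor $k$ from both resources.

**Theorem 3.4 (Lower bound).** *Let $d\ge k\ge C$, $0<\alpha_0\le\varepsilon\le c$ and $H_0\ge C\log(1/\varepsilon)$. There is a family of data distributions and model classes, with common $\Theta,t_0,T$, that satisfy Assumption 2.1 and*
$$H\le H_0,\qquad\alpha,\beta\le\alpha_0,\qquad L\le C\log(kH_0/\alpha_0),$$
*and for which the following holds. Suppose an adaptive randomized algorithm accesses the class only through evaluations, returns $\hat\theta\in\Theta$, and uses at most*
$$\frac{c\,kH_0}{\varepsilon\log(1/\varepsilon)}$$
*samples and evaluations in total. Then $\mathbb E\operatorname{err}_{t_0}(\hat\theta)>\varepsilon$ on some member of the family. This remains true if the best constant is first subtracted from $f^{\hat\theta}_{t_0}$.*

In each of these problems all candidates have the same score. They differ only in their mode weights.

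**Computational cost.** Procedure 1 uses at most $2n$ samples and $3n$ evaluations. Procedure 2 uses at most $2n$ samples and $3nK$ evaluations. When $\alpha,\beta\le c(\varepsilon/kH)^2$ and $L=O(\log(kH/\varepsilon))$, a regime that Theorem 3.4 covers, error $\varepsilon$ has the following cost.

| | Samples | Samples plus evaluations |
|---|---|---|
| Procedure 1 | $\tilde O(kH/\varepsilon)$ | $\tilde O(kH/\varepsilon)$ |
| Procedure 2 | $\tilde O(H/\varepsilon)$ | $\tilde O(kH/\varepsilon)$ |
| Any algorithm, worst case | | $\tilde\Omega(kH/\varepsilon)$ |

**Beyond Euclidean spaces.** Proposition 3.1 uses only densities and the Markov property. It applies to discrete and manifold diffusions, with any reference density $Q_\star$. By Pinsker's inequality, it also holds with the excess cross-entropy in place of $\mathcal E$. The three theorems are specific to Gaussian noising.

## 4 Connection to other works

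### 4.1 Connection to other training objectives

**Classifying pairs.** The residual $\omega^\theta_I$ is the Bayes-consistency residual whose square He et al. (2025) penalize. Using it as a logit is due to Yu et al. (2026), whose spatiotemporal noise-contrastive estimation with a forward–reverse kernel is the closest earlier method. They prove consistency and an asymptotic variance formula, and choose the kernel empirically. Loss (1) is a variant of theirs. Our additions are the dyadic distribution of gaps, its combination with (2), and the guarantees. Segments of several lengths also appear in subtrajectory balance (Madan et al., 2023).

**Classifying trajectories.** Procedure 2 is noise-contrastive estimation (Gutmann & Hyvärinen, 2010) on path space, with a learned noise distribution as in Gao et al. (2020). Classifying forward against reverse trajectories is a classical way to estimate free energies (Shirts et al., 2003). What Theorem 3.3 adds is that $\tilde O(k)$ steps suffice for the maximum-likelihood rate.

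### 4.2 Connection to other guarantees

Qin & Risteski (2024) bound the asymptotic efficiency of annealed score matching for Gaussian mixtures with a shared covariance, polynomially in the ambient dimension and the diameter. Chewi et al. (2025) turn scores into a density estimator that makes polynomially many score calls per test point. Our bounds hold at finite sample size for general data, and the output is a single energy function. The query lower bounds of Ge et al. (2020) and Xun & Price (2026) concern log-concave normalizing constants and diffusion sampling, respectively.

Several proof ideas are borrowed. Chaining with Cauchy–Schwarz is the canonical-path method (Diaconis & Stroock, 1991). Lemma A.3 is a high-probability form of the discretization bounds of Benton et al. (2024), Huang et al. (2024) and Potaptchik et al. (2024), obtained with an argument of Garsia (1973). The lower bound uses rotational invariance in the manner of Braverman et al. (2020).

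## 5 Conclusion

For finite classes that approximate the noised marginals well, learning energies to error $\varepsilon$ has minimax cost $\tilde\Theta(k\log|\Theta|/\varepsilon)$. A simulation-free classification loss attains this cost, and a trajectory version attains it with the sample size of maximum likelihood.

The analysis does not cover optimization or the behavior of the energy away from the data. The logarithmic factors are large, and Theorem 3.2 multiplies the approximation error by $k$. The lower bound uses an arbitrarily small but positive approximation error. We report no experiments.

## References

- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization.
- Braverman, Hazan, Simchowitz, Woodworth (2020). The gradient complexity of linear regression.
- Chewi, Kalavasis, Mehrotra, Montasser (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
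- Diaconis, Stroock (1991). Geometric bounds for eigenvalues of Markov chains.
- Gao et al. (2020). Flow contrastive estimation of energy-based models.
- Garsia (1973). *Martingale Inequalities*.
- Ge, Lee, Lu (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels.
- Gutmann, Hyvärinen (2010). Noise-contrastive estimation.
- He et al. (2025). RNE: plug-and-play diffusion inference-time control and energy-based training.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models.
- Huang, Wei, Chen (2024). Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality.
- Koehler, Heckett, Risteski (2023). Statistical efficiency of score matching: the view from isoperimetry.
- Madan et al. (2023). Learning GFlowNets from partial episodes for improved convergence and stability.
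- OuYang, Grenioux, Hernández-Lobato (2026). A diffusive classification loss for learning energy-based generative models. arXiv:2601.21025.
- Potaptchik, Azangulov, Deligiannidis (2024). Linear convergence of diffusion models under the manifold hypothesis.
- Qin, Risteski (2024). Fit like you sample. arXiv:2306.09332.
- Shirts, Bair, Hooker, Pande (2003). Equilibrium free energies from nonequilibrium measurements using maximum-likelihood methods.
- Vershynin (2018). *High-Dimensional Probability*.
- Wenliang, Kanagawa (2021). Blindness of score-based methods to isolated components and mixing proportions.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Yu, OuYang, Kaushik, Klami, Gutmann, Chehab (2026). Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850.

---

# Appendix

**Outline.** Appendix A proves Lemma 2.2 and four supporting lemmata. Appendix B proves the upper bounds. Appendix C proves the lower bound.

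## A Lemmata

### A.1 Proof of Lemma 2.2

Write $Y_t=X+\sqrt tZ$. Let $\bar x$ and $\hat x$ be points of the union nearest to $X$ and $Y_t$, respectively. Let $\Pi_j$ project onto the linear span of the $j$th subspace translated by $-\bar x$. Its rank is at most $r+1$, and it depends only on $X$.

From $|Y_t-\hat x|\le|Y_t-\bar x|$ we get $|\hat x-\bar x|^2\le2(\hat x-\bar x)\cdot(Y_t-\bar x)$. Since $|X-\bar x|\le\sqrt t$,
$$|X-\hat x|\le\sqrt t\,\big(3+2\max_j|\Pi_jZ|\big).$$
Also $\mathbb E\exp(\max_j|\Pi_jZ|^2/4)\le M2^{(r+1)/2}$.

Consider the norm $\|V\|=\inf\{b:\mathbb Ee^{|V|^2/b^2}\le2\}$. Jensen's inequality gives $\|X-\hat x\|^2\le Ct(1+r+\log M)$. Conditional expectation contracts this norm, and $X-m_t(Y_t)=(X-\hat x)-\mathbb E[X-\hat x\mid Y_t]$. The claim follows. ∎

### A.2 Classification and least squares

**Lemma A.1.** *Let $P,Q$ be probability densities and $P',Q'$ unnormalized ones. Put $\omega=\log(P/Q)$, $\omega'=\log(P'/Q')$ and $\mathcal E=\int\frac{P+Q}2(\sigma(\omega')-\sigma(\omega))^2$. Then*

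*(a)* $\mathbb E_P[\mathbf 1\{|\omega|\le1\}\,\psi(\omega'-\omega)]\le200\,\mathcal E$;

*(b)* $2\mathcal E\le\int(\sqrt P-\sqrt{P'})^2+\int(\sqrt Q-\sqrt{Q'})^2$;

*(c)* $\mathbb E_P\min(\omega^2,|\omega|)\le3\,\mathrm{KL}(P\|Q)$.

*Proof.* (a) The derivative of $\sigma$ exceeds $1/10$ on $[-2,2]$, and $(P+Q)/2\ge P/2$.

(b) Let $a=(\sqrt P,\sqrt Q)$ and $a'=(\sqrt{P'},\sqrt{Q'})$ have polar angles $\phi,\phi'$. Then $\sigma(\omega)=\cos^2\phi$ and $\sigma(\omega')=\cos^2\phi'$. Pointwise,
$$|a|^2(\cos^2\phi-\cos^2\phi')^2\le|a|^2\sin^2(\phi-\phi')\le|a-a'|^2 .$$

(c) We have $u+e^{-u}-1\ge\min(u^2,|u|)/e$ for all $u$, and $\mathbb E_Pe^{-\omega}\le1$. ∎

Here $\mathcal E$ is the excess squared loss of the classifier $\sigma(\omega')$. The kernels $F_I$ and $B_I$ integrate to one, so (b) gives $\min_\theta\mathcal E(\theta)\le\alpha$ in step 2 of both procedures, for every pilot.

**Lemma A.2.** *An episode consists of finitely many vector responses $V_i$ adapted to a filtration $(\mathcal F_i)$, and $\mathcal F_{i-1}$-measurable predictions $\mu_i^\theta$. Put*
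$$\mu_i=\mathbb E[V_i\mid\mathcal F_{i-1}],\qquad\xi_i=V_i-\mu_i,\qquad D(\theta)=\sum_i|\mu_i^\theta-\mu_i|^2 .$$
*Suppose that with probability at least $1-n^{-2}$, every step satisfies*
$$\mathbb E[e^{u\cdot\xi_i}\mid\mathcal F_{i-1}]\le e^{\nu^2|u|^2/2}\quad\text{for all }u.\tag{3}$$
*Let $\hat\theta$ minimize the total squared error on $n$ independent episodes. Then, on a fresh episode,*
$$\mathbb E\min\big(\nu^2,D(\hat\theta)\big)\le C\Big(\frac{\nu^2H}n+\min_\theta\mathbb ED(\theta)\Big).$$

*Proof.* Rescale so that $\nu=1$. Let $\hat D(\theta)$ be the sum of $D(\theta)$ over the episodes. Let $G(\theta)$ be the sum of $2(\mu^\theta_i-\mu_i)\cdot\xi_i$ over all steps at which (3) holds, which is a predictable condition. Then $\mathbb E\exp(\pm G(\theta)/4-\hat D(\theta)/8)\le1$. Hence
$$\Xi=\max_\theta\big(|G(\theta)|-\hat D(\theta)/2\big)_+$$
satisfies $\mathbb E\,\Xi\le4\log(1+2|\Theta|)$.

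Outside an event of probability at most $1/n$, the empirical loss equals $\hat D(\theta)-G(\theta)$ plus a term independent of $\theta$. There, $\hat D(\hat\theta)\le3\hat D(\theta)+4\Xi$ for every $\theta$.

Put $\bar D(\theta)=\mathbb E\min(1,D(\theta))$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(n\bar D(\theta)/2-\hat D(\theta))\le1$. Thus $\Xi'=\max_\theta(n\bar D(\theta)/2-\hat D(\theta))_+$ has mean at most $\log(1+|\Theta|)$. Using $\bar D\le1$ on the exceptional event, we obtain for every $\theta$
$$n\,\mathbb E\bar D(\hat\theta)\le1+6n\,\mathbb ED(\theta)+8\,\mathbb E\,\Xi+2\,\mathbb E\,\Xi'.\qquad∎$$

Condition (3) holds with $\nu=1$ for binary labels.

For denoising, let $\xi=(X-m_t(Y_t))/\sqrt t$. By Markov's inequality, $\mathbb E[e^{|\xi|^2/k}\mid Y_t]\le e^\Lambda$ with probability at least $1-2e^{-\Lambda}$. On that event, Jensen's inequality gives $\mathbb E[e^{|\xi|^2/(k\Lambda)}\mid Y_t]\le e$. A centered variable with such a bound is sub-Gaussian (Vershynin, 2018, Proposition 2.5.2). Therefore, with probability at least $1-2e^{-\Lambda}$,
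$$\mathbb E[e^{u\cdot\xi}\mid Y_t]\le e^{Ck\Lambda|u|^2}\quad\text{for all }u.\tag{4}$$

### A.3 Gaussian steps

Fix the pilot and assume $k\Lambda^4\le K\le2k\Lambda^7$. For $C_0$ large, $\Lambda$ exceeds any prescribed constant, $J+2\le\Lambda$, and $2\Lambda Ke^{-\Lambda}\le n^{-2}$.

Let $I=[s,t]\in\mathcal D_j$ with $h=h_j\le1$. Define
$$\lambda=\frac1s-\frac1t,\qquad e_I=\frac{|\hat m_t(Y_t)-m_t(Y_t)|^2}t,\qquad v_t=\mathbb E\big[|X-m_t(Y_t)|^2\,\big|\,Y_t\big].$$
Then $h\le\lambda t=e^h-1\le2h$.

The Brownian bridge formula gives $Y_s=\frac stY_t+(1-\frac st)X+\tau_IZ$, where $Z$ is standard Gaussian and independent of $X$ and $(Y_u)_{u\ge t}$. Let $O$ be $Y_s$ standardized by the mean and variance in (2). Since $(1-s/t)/\tau_I=\sqrt\lambda$,
$$O=a+Z\ \text{ under }P_I,\qquad O=Z\ \text{ under }Q_I,\qquad a=\sqrt\lambda\,\big(X-\hat m_t(Y_t)\big).\tag{5}$$
The laws $P_I$ and $Q_I$ have the same $Y_t$-marginal. Hence $\kappa_I=\mathbb E[\omega_I\mid Y_t]$ is the KL divergence between their conditional laws given $Y_t$.

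**Lemma A.3.** *Put $\delta_I=(v_t-\mathbb E[v_s\mid Y_t])/t$. Then $\delta_I\ge0$ and $\kappa_I\le h\delta_I+he_I$. With probability at least $1-e^{-\Lambda}$,*
$$\sum_{I\in\mathcal D_j}h\,\delta_I\le Ck\Lambda^42^{-j}.$$

*Proof.* The chain $X\to Y_s\to Y_t$ is Markov, so $t\delta_I=\mathbb E[|m_s(Y_s)-m_t(Y_t)|^2\mid Y_t]\ge0$.

Work conditionally on $Y_t$, and let $\mathsf I$ denote mutual information. By (5),
$$\kappa_I=\tfrac12\mathbb E|a|^2-\mathsf I(X;O),\qquad\mathbb E|a|^2=\lambda(v_t+te_I).$$
For a vector $X$ with finite second moment, the identity of Guo et al. (2005) states that
$$\mathsf I(X;\sqrt\lambda X+Z)=\frac12\int_0^\lambda\operatorname{mmse}(u)\,du .$$
Here $\operatorname{mmse}(u)$ is the minimum mean squared error of estimating $X$ from $\sqrt uX+Z$, and it is nonincreasing in $u$. In our case $\operatorname{mmse}(\lambda)=\mathbb E[v_s\mid Y_t]$. Hence $\kappa_I\le\frac{\lambda t}2(\delta_I+e_I)\le h(\delta_I+e_I)$.

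For the tail bound, list the endpoints of $\mathcal D_j$ as $T=u_0>u_1>\cdots$. Let $\delta_i$ correspond to $[u_{i+1},u_i]$. It is measurable for $\mathcal G_i$, the $\sigma$-field of $(Y_u)_{u\ge u_i}$. Put $V=\max_iv_{u_i}/u_i$. Summation by parts and $1-e^{-h}\le h$ give
$$\mathbb E\Big[\sum_{l\ge i}\delta_l\,\Big|\,\mathcal G_i\Big]=\mathbb E\Big[\sum_{l\ge i}\frac{v_{u_l}-v_{u_{l+1}}}{u_l}\,\Big|\,\mathcal G_i\Big]\le(1+L)\,\mathbb E[V\mid\mathcal G_i].$$

Let $A_i=\sum_{l\le i}\delta_l$, with $A_{-1}=0$, and let $A$ be the full sum. For $q>1$,
$$A^q\le q\sum_i\delta_iA_i^{q-1}=q\sum_i\big(A_i^{q-1}-A_{i-1}^{q-1}\big)\sum_{l\ge i}\delta_l .$$
Conditioning the $i$th term on $\mathcal G_i$ yields $\mathbb EA^q\le q(1+L)\,\mathbb E[VA^{q-1}]$. All moments are finite because $A\le KV$. Hölder's inequality then gives $\|A\|_q\le q(1+L)\|V\|_q$.

By Jensen's inequality, $\mathbb Ee^{v_t/(kt)}\le2$, so $\|V\|_q\le(K+1)^{1/q}Ckq$. With $q=\Lambda$ we obtain $\|A\|_\Lambda\le Ck\Lambda^3$. Finally, $\mathbb P(A>e\|A\|_\Lambda)\le e^{-\Lambda}$ and $h\le\Lambda2^{-j}$. ∎

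**Lemma A.4.** *Let $0<\eta\le1$ and $K\ge256k\Lambda^3/\eta^2$. For a leaf $I$, put $E_I=\{h_Je_I\le\eta^2/(256\Lambda)\}$. Then*
$$\mathbb P\big(E_I,\ |\omega_I|>\eta\big)\le18e^{-\Lambda}/\eta .$$

*Proof.* Extend $P_I$ and $Q_I$ to laws $P,Q$ of $(X,Y_t,O)$ as in (5), with the same law for $(X,Y_t)$. Their log-likelihood ratio is $\tilde\omega=a\cdot O-|a|^2/2$.

Except with probability $2e^{-\Lambda}$, we have $|X-m_t(Y_t)|^2\le k\Lambda t$. If $E_I$ also holds, then
$$|a|^2\le4h_J(k\Lambda+e_I)\le\eta^2/(32\Lambda).$$
The Gaussian tail bound now shows that $P(E_I,\tilde\omega>\eta/2)$ and $Q(E_I,\tilde\omega<-\eta/2)$ are each at most $3e^{-\Lambda}$.

The event $A=E_I\cap\{\omega_I>\eta\}$ depends only on $(Y_t,O)$, so $Q(A)\le e^{-\eta}P(A)$. Consequently
$$P(A)\le e^{\eta/2}Q(A)+3e^{-\Lambda}\le e^{-\eta/2}P(A)+3e^{-\Lambda}.$$
Since $1-e^{-\eta/2}\ge\eta/3$, we get $P(A)\le9e^{-\Lambda}/\eta$.

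Exchanging $P$ and $Q$ gives the same bound for $Q(A')$, where $A'=E_I\cap\{\omega_I<-\eta\}$. Finally, $P(A')\le Q(A')$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Proposition 3.1

Along one trajectory, put $\mathcal W=\sum_{I\text{ good}}w_I\psi(\Delta_I)$, including the anchor. Lemma A.1(a) gives $\mathbb E\mathcal W\le200\,\mathcal E(\theta)$.

Suppose the anchor and all leaves are good, and fix $i$. Partition $[t_i,T]$ into dyadic intervals, using at most one from each level. Repeatedly replace any bad interval by its two halves. This ends with a partition $\mathcal P$ into good intervals, of which at most $1+2N_{j-1}$ lie in $\mathcal D_j$, where $N_{-1}=0$. Hence
$$\sum_{I\in\mathcal P\cup\{\star\}}\frac1{w_I}\le(J+2)(2K+4R).$$

The errors telescope:
$$f^\theta_{t_i}(Y_{t_i})=\Delta_\star+\sum_{I\in\mathcal P}\Delta_I .$$
The function $\sqrt\psi$ is subadditive, so Cauchy–Schwarz gives
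$$\psi\big(f^\theta_{t_i}(Y_{t_i})\big)\le(J+2)(2K+4R)\,\mathcal W.\tag{6}$$
The right side does not depend on $i$. Using (6) when $R\le\rho$, and $\psi\le1$ on the exceptional event, proves (i).

For $i=0$, the initial partition is the single interval $[t_0,T]$, so $2K$ can be replaced by $2$ in (6). Lemma A.1(c) gives $\mathbb P(I\text{ bad})\le3\,\mathrm{KL}(P_I\|Q_I)$. Thus $\mathbb ER\le3\sum_j2^j\mathcal K_j$, and the anchor or a leaf is bad with probability at most $3\mathcal K_J+3\,\mathrm{KL}(P_\star\|Q_\star)$. Taking square roots in (6) and applying Cauchy–Schwarz to the expectation proves (ii). ∎

### B.2 Proof of Theorem 3.2

**Step 1 (the two regressions).** By (4), Lemma A.2 applies to the pilot with response $X/\sqrt t$ and $\nu^2=K$. It gives
$$\mathbb E\sum_Iw_I\min(K,e_I)\le C(KH/n+\alpha).$$
Define $S=\sum_j\sum_{I\in\mathcal D_j}\min(1,h_je_I)$. We have $h_jK\ge1$ and $h_j=L(J+2)w_I\le\Lambda^2w_I$. Therefore $\mathbb ES\le C\Lambda^2(KH/n+\alpha)$, and
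$$\mathbb P\big(S>1/(256\Lambda)\big)\le C\Lambda^3(KH/n+\alpha).\tag{7}$$
Conditionally on the pilot, Lemmas A.1(b) and A.2 give
$$\mathbb E\,\mathcal E(\hat\theta)\le C(H/n+\alpha).\tag{8}$$

**Step 2 (the anchor and the leaves).** Convexity of KL gives $\mathrm{KL}(P_\star\|Q_\star)\le\beta/2$. So the anchor is bad with probability at most $3\beta/2$.

By Lemma A.4 with $\eta=1$, the probability that $S\le1/(256\Lambda)$ and some leaf is bad is at most $18Ke^{-\Lambda}$.

**Step 3 (counting bad intervals).** Levels with $h_j>1$ have $2^j<L$. Together they contribute at most $2L^2$ to $R$.

Fix any other level and reveal the trajectory backward in time. By Lemmas A.1(c) and A.3, the conditional probability $\pi_I$ that $I$ is bad satisfies
$$\pi_I\le\min(1,3\kappa_I)\le3h_j\delta_I+3\min(1,h_je_I).$$
The conditional mean of $\exp(\mathbf 1\{I\text{ bad}\})$ is $1+(e-1)\pi_I\le e^{2\pi_I}$. Hence $\mathbb E\exp(N_j-2\sum_{I\in\mathcal D_j}\pi_I)\le1$. Together with Lemma A.3, this shows that except with probability $2e^{-\Lambda}$,
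$$N_j\le\Lambda+Ck\Lambda^42^{-j}+6S .$$
If this holds at every such level and $S\le1$, then $R\le CK\Lambda^2$.

**Step 4 (conclusion).** Apply Proposition 3.1(i) conditionally on the training data, with $\rho=CK\Lambda^2$. By (8), its first term has mean at most $CK\Lambda^3(H/n+\alpha)$. By (7) and Steps 2 and 3, its second term has mean at most $C\Lambda^3(KH/n+\alpha)+C\beta+C/n$. Since $K<2k\Lambda^4$, the theorem follows. ∎

### B.3 Proof of Theorem 3.3

All sums are over leaves, and $h=h_J$.

**Step 1 (the pilot).** Reveal each trajectory backward in time. Maximizing the likelihood under (2) is least squares with responses $(Y_s-\frac stY_t)/\tau_I=\sqrt\lambda X+Z$ and predictions $\sqrt\lambda\,m_t^\theta(Y_t)$.

We have $\lambda tk\Lambda\le1$. By (4), condition (3) therefore holds with an absolute constant $\nu\ge1$, except with probability $2Ke^{-\Lambda}\le n^{-2}$ per episode. Moreover, $\min_\theta\mathbb ED(\theta)\le2L\alpha$, and the pilot has $D\ge h\sum_Ie_I$. Lemma A.2 gives
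$$\mathbb E\min\Big(1,h\sum_Ie_I\Big)\le C(H/n+L\alpha).\tag{9}$$

**Step 2 (the trajectory logit is small).** By telescoping, the Bayes logit of the trajectory task is $\omega=\omega_\star+\sum_I\omega_I$. The model's logit is $\omega+f^\theta_{t_0}(y_{t_0})$.

Put $\eta=1/(4\Lambda)$. By (9), we have $h\sum_Ie_I\le\eta^2/(256\Lambda)$ except with probability $C\Lambda^4(H/n+\alpha)$. Since $K\ge k\Lambda^7$, Lemmas A.3 and A.4 show that outside a further event of probability $C/n$,
$$\sum_I\kappa_I\le2\eta^2\qquad\text{and}\qquad\max_I|\omega_I|\le\eta.\tag{10}$$

Let $\bar\omega_I=\omega_I\mathbf 1\{|\omega_I|\le\eta\}$. Conditionally on $Y_t$, Lemma A.1(c) gives
$$\mathbb E\bar\omega_I^2\le3\kappa_I,\qquad|\mathbb E\bar\omega_I|\le\kappa_I+3\kappa_I/\eta\le4\kappa_I/\eta .$$
As $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb E[e^{\pm\bar\omega_I/\eta}\mid Y_t]\le e^{7\kappa_I/\eta^2}$. The resulting exponential supermartingales show that except with probability $2e^{-\Lambda}$,
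$$\Big|\sum_I\bar\omega_I\Big|\le\eta\Big(\Lambda+\frac7{\eta^2}\sum_I\kappa_I\Big).$$

Under (10), this gives $|\sum_I\omega_I|\le\eta(\Lambda+14)\le1/2$. Lemma A.1(c) also gives $\mathbb P(|\omega_\star|>1/2)\le6\beta$. Therefore
$$\mathbb P(|\omega|>1)\le C\Lambda^4(H/n+\alpha)+6\beta .$$

**Step 3 (the classifier).** By Lemmas A.1(b) and A.2, its expected excess risk is at most $C(H/n+\alpha)$. Lemma A.1(a) then yields
$$\mathbb E\operatorname{err}_{t_0}(\hat\theta)\le C(H/n+\alpha)+\mathbb P(|\omega|>1).\qquad∎$$

## C Proof of Theorem 3.4

Each mode will be a Gaussian on a hidden subspace of dimension $r$ or $r+1$. Its correct energy offset depends on which dimension occurs, and deciding this takes order $r$ queries.

### C.1 Construction

Set $q=10^4\varepsilon\le1/32$ and $r=\lfloor ck\rfloor\ge20$. Let
$$M=\Big\lfloor\frac{H_0-1}{2q\log(e/2q)}\Big\rfloor,\qquad\Theta=\{\theta\in\{0,1\}^M:|\theta|\le2qM\},$$
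where $|\theta|$ counts the ones. Then $H\le H_0$, and the hypothesis on $H_0$ ensures $qM\ge32$.

Draw independent bits $b_j\sim\operatorname{Bernoulli}(q)$ for $1\le j\le M$. Given these, draw independent uniformly random orthogonal projections $\Pi_j$ of rank $r+b_j$ on $\mathbb R^{2r+1}$. For a large $t_*$, put $\varrho=t_*^{3/4}$ and $t_0=1$. The data are
$$X=(\varrho j,\ \Pi_jG)\in\mathbb R^{2r+2},\qquad j\text{ uniform on }\{1,\dots,M\},\quad G\sim\mathcal N(0,\mathrm I).$$
For small $c$, Lemma 2.2 gives Assumption 2.1. To reach dimension $d$, pad $X$ with zeros and multiply every model by the exact Gaussian density of the added coordinates.

Write $y=(z,x)$ with $z\in\mathbb R$. Let $\pi_t$ be the known density of $z$, let $j(z)$ index the center $\varrho j$ nearest to $z$, and let $\varphi_t$ be the density of $\mathcal N(0,t\mathrm I)$. For $t\le t_*$, define
$$p_t^\theta(z,x)=\pi_t(z)\,\varphi_t(x)\,\Big(1+\frac1t\Big)^{-(r+\theta_{j(z)})/2}\exp\Big(\frac{x^\top\Pi_{j(z)}x}{2t(1+t)}\Big).$$
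For $t>t_*$, define $p_t^\theta(z,x)=\pi_t(z)\varphi_t(x)$. When $\theta=b$ and $t\le t_*$, the conditional law of $x$ given $z$ is exactly $\mathcal N(0,\Pi_{j(z)}+t\mathrm I)$.

### C.2 The approximation error

We bound the error of $\theta=b$, using $t|\nabla f^b_t|^2=|m_t^b-m_t|^2/t$.

**Case $1\le t\le t_*$.** The index $j(z)$ differs from the true $j$ with probability at most $\delta=2e^{-\sqrt{t_*}/8}$. By coupling,
$$\int\big(\sqrt{p_t^b}-\sqrt{p_t}\big)^2\le\int|p^b_t-p_t|\le2\delta .$$
The denoisers are
$$m_t^b=\Big(\mathbb E[\varrho j\mid z],\ \frac{\Pi_{j(z)}x}{1+t}\Big),\qquad m_t=\Big(\mathbb E[\varrho j\mid z,x],\ \frac{\mathbb E[\Pi_j\mid z,x]\,x}{1+t}\Big).$$
Their first coordinates differ in mean square by at most $\mathbb E|\varrho j-\varrho j(z)|^2\le M^2\varrho^2\delta$. Their remaining coordinates differ in mean square by at most $(2r+1)\delta$, because $\|\Pi_j-\Pi_{j'}\|\le1$ and $x,z$ are independent given $j$.

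**Case $t>t_*$.** Convexity gives $\mathrm{KL}(\mathcal N(0,\Pi_j+t\mathrm I)\|\varphi_t)\le(r+1)/(2t)$. This quantity bounds both $\int(\sqrt{p_t^b}-\sqrt{p_t})^2$ and $\mathsf I(j;x\mid z)$.

Now $m^b_t=(\mathbb E[\varrho j\mid z],0)$. Applying Pinsker's inequality to the two posteriors of $j$ gives
$$\frac{\mathbb E|m^b_t-m_t|^2}t\le\frac{M^2\varrho^2(r+1)}{4t^2}+\frac{r+1}t .$$

In both cases the total error is at most $CM^2r/\sqrt{t_*}$. Choose $t_*=(CM^2r/\alpha_0)^2$ and $T=(M^2\varrho^2+r+1)/\alpha_0$. Then $\beta\le\alpha_0$ and $L\le C\log(kH_0/\alpha_0)$, and $\alpha\le\alpha_0$ whenever $b\in\Theta$. The instances with $b\in\Theta$ form the required family.

### C.3 Most bits remain undetermined

One sample can be simulated with one product $\Pi_jG$. One evaluation, for all $\theta$ at once, can be simulated with one product $\Pi_{j(z)}x$. It therefore suffices to consider algorithms that make at most $i_0M/4$ adaptive matrix–vector products, where $i_0=\lfloor r/20\rfloor$. This number exceeds the budget in the theorem when $c$ is small.

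For each mode, past queries and answers span an invariant subspace on which $\Pi_j$ is known. We may assume that each new query $v$ is a unit vector orthogonal to this subspace.

Suppose mode $j$ has received $i<i_0$ queries, and put $r'=r-i$. Conditionally on $b$ and the history, the restriction of $\Pi_j$ to the orthogonal complement is a uniform projection of rank $r'+b_j$ in dimension $2r'+1$, independently across modes. The next answer is
$$\Pi_jv=\zeta v+\sqrt{\zeta(1-\zeta)}\,u,\qquad\zeta\sim\operatorname{Beta}\Big(\frac{r'+b_j}2,\frac{r'+1-b_j}2\Big).$$
Here $u$ is a uniform unit vector in the remaining directions, independent of $\zeta$ and $b$.

These claims follow by induction. The plane spanned by $v$ and $u$ is invariant, and $\Pi_j$ has rank one on it. The conditional law on the new complement is invariant under rotations, and is therefore uniform.

The likelihood ratio of this answer for $b_j=1$ against $b_j=0$ is $\sqrt{\zeta/(1-\zeta)}$. Under $b_j=0$, it has mean $1$ and second moment $r'/(r'-1)$. Let $\Gamma_j$ be the product of these ratios for mode $j$.

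As soon as mode $j$ has received $i_0$ queries, or $\Gamma_j$ leaves $[1/2,2]$, we *open* it: we freeze $\Gamma_j$ and reveal $\Pi_j$ for free. This can only help the algorithm. At most $M/4$ modes are opened for the first reason.

Under $b_j=0$, both $\Gamma_j$ and $(r-i)\Gamma_j^2$ are martingales, where $i$ is the current query count of mode $j$. The final value of $\Gamma_j$ thus has variance at most $i_0/(r-i_0)\le1/19$. By Chebyshev's inequality, a mode is opened for the second reason with probability at most $q+4/19\le1/4$. On average, at least $M/2$ modes remain unopened.

The prior is a product, and the likelihood of the history factors into terms that each involve at most one bit. So an unopened bit has posterior odds $\Gamma_jq/(1-q)$, and its posterior probability of being one lies in $[q/2,1/2]$. Any guess of that bit is wrong with probability at least $q/2$. Writing $\operatorname{dist}$ for normalized Hamming distance, we obtain
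$$\mathbb E\operatorname{dist}(\hat\theta,b)\ge q/4 .$$

If $b\notin\Theta$, then
$$\operatorname{dist}(\hat\theta,b)\le\frac{2|b|}M\le\frac{4(|b|-qM)^2}{qM^2}.$$
Such $b$ contribute at most $4/M\le q/8$ to the expectation. Hence some instance with $b\in\Theta$ satisfies
$$\mathbb E\operatorname{dist}(\hat\theta,b)\ge q/8.\tag{11}$$

### C.4 From bits to energies

Fix this instance. For $\theta\in\Theta$,
$$f_1^\theta=f_1^b+o_{j(z)},\qquad o_j=\tfrac12(b_j-\theta_j)\log2 .$$
Since $\psi(u)\le7(e^{u/2}-1)^2$, Section C.2 gives $\mathbb E\psi(f^b_1(Y_1))\le7\alpha_0$. Each value of $j(z)$ has probability at least $1/(2M)$, and $\operatorname{dist}(\theta,b)\le4q\le1/2$.

Let $\gamma$ be any constant. If $|\gamma|\ge\frac14\log2$, then $|o_j-\gamma|\ge\frac14\log2$ on all correctly guessed modes. Otherwise the same inequality holds on all incorrectly guessed modes. In both cases,
$$\mathbb E\psi(o_{j(z)}-\gamma)\ge\operatorname{dist}(\theta,b)/70 .$$
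Using $\psi(u-u')\le2\psi(u)+2\psi(u')$, we conclude that
$$\inf_\gamma\mathbb E\psi\big(f_1^\theta(Y_1)-\gamma\big)\ge\frac{\operatorname{dist}(\theta,b)}{140}-7\alpha_0 .$$
By (11), the mean of the left side at $\theta=\hat\theta$ is at least $q/1120-7\varepsilon>\varepsilon$. ∎
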